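# Computational Limits for Clustering with Rare and Weak Signals under a Planted Biclique Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ feature vectors in $\mathbb R^p$ come from two equally likely classes with standard Gaussian noise, and the useful features are rare, weak, and of a common size and sign. The goal is to estimate the class labels. Wang's thesis gives the boundary beyond which this is impossible, but in part of the phase space it reaches that boundary only by exhaustive search. Jin, Ke and Wang later conjectured where the boundary lies for polynomial-time methods.

We prove their conjecture, assuming the $k$-part bipartite planted clique hypothesis of Brennan and Bresler. Under the same hypothesis, we find the exact first-order accuracy between the two boundaries when the number of useful features exceeds $\sqrt p$ by a power of $p$. There the smallest polynomial-time error rate is $1/2-(1+o_P(1))a/\sqrt{2\pi}$, where $a$ is the signal-to-noise ratio of a row sum. The signs of the row sums attain it, and essentially no other polynomial-time method does.

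We also consider the finer scale on which the thesis studies post-selection PCA. For signals of one sign, and with no hardness hypothesis, a nearly linear-time method recovers every label in a region strictly larger than the success region of post-selection PCA.

## 1 Introduction

When most features carry no information about the classes, a clustering method has to find the labels and the useful features together. Searching over all sets of features is statistically effective but is not feasible. It is therefore natural to ask what is lost when only polynomial-time methods are allowed.

### 1.1 Asymptotic rare and weak model

We observe the $n\times p$ matrix
$$X=y\mu'+Z,\qquad \mu=\eta v,\qquad v_j\overset{iid}{\sim}\mathrm{Bernoulli}(\epsilon),\qquad Z_{ij}\overset{iid}{\sim}\mathcal N(0,1),\tag{1.1}$$
where $y,v,Z$ are independent. The $y_i$ are i.i.d. from a fixed two-point law on $[-1,1]$ with mean $0$ and variance $\varsigma^2>0$. The labels are $\ell=\mathrm{sgn}(y)$.

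In the *balanced model*, $y_i=\ell_i$ is uniform on $\{-1,1\}$. The adjusted labels $y_i\in\{1-\delta,-\delta\}$ of [Wang 2014, Chapter 4] are another case. For fixed $\theta,\vartheta\in(0,1)$ and $\beta>0$, let
$$n=\lfloor p^\theta\rfloor,\qquad \epsilon=p^{-\vartheta},\qquad \eta=p^{-\beta}.$$
The error rate of $\hat\ell\in\{-1,1\}^n$, up to a global sign, is
$$\mathrm{err}(\hat\ell)=\frac12-\frac{|\hat\ell'\ell|}{2n}.$$

The main theorem on fundamental limits in [Wang 2014] is Theorem 6.1.1, published as [Jin 2017, Theorems 1.1–1.2]. In the balanced model, it says that clustering is possible for $\beta<f^{clu}$ and impossible for $\beta>f^{clu}$, where
$$f^{clu}(\vartheta,\theta)=\begin{cases}1/2-\vartheta,&\vartheta<(1-\theta)/2,\\ \theta/2,&(1-\theta)/2<\vartheta<1-\theta,\\ (1-\vartheta)/2,&\vartheta>1-\theta.\end{cases}$$
The first segment is reached by the *classical method* $\mathrm{sgn}(X\mathbf 1_p)$. The other two are reached by exhaustive search.

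### 1.2 Computational limit for the clustering problem

Consider a bipartite graph with $M$ left vertices, divided into $k$ equal parts, and $N$ right vertices. Under $P_0$, edges are present independently with probability $1/2$. Under $P_1$, we also choose one uniform vertex from each left part and a uniform set of $l$ right vertices, and add all edges between them.

**Hypothesis ($k$-BPC).** *Suppose $M\to\infty$, $\log N\asymp\log M$, $\limsup\log_Mk<1/2$ and $\limsup\log_Nl<1/2$. Then every polynomial-time test satisfies $P_1(\text{reject})-P_0(\text{reject})\to0$.*

This is the $k$-part bipartite case of [Brennan 2020, Conjecture 2.3], in its vanishing-advantage form and with polynomial slack. Algorithms may be randomized and non-uniform, so they may know the parameters. As is customary, arithmetic and Gaussian sampling are treated as exact.

Define
$$f_0=\max\Big\{\frac12-\vartheta,\ \frac{1+\theta-2\vartheta}{4},\ \frac\theta4\Big\},\qquad f^{poly}=\min\Big\{f_0,\ \frac{1-\vartheta}2\Big\}.$$
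The curve $f^{poly}$ has four segments, with corners at $\vartheta=(1-\theta)/2$, $1/2$ and $1-\theta/2$. It lies strictly below $f^{clu}$ between the first and last corners.

**Theorem 1.1.** *Consider the balanced model.*

*(a) If $\beta<f^{poly}$, some polynomial-time method has $\mathrm{err}(\hat\ell)\to0$ in probability.*

*(b) Assume $k$-BPC. If $\beta>f^{poly}$, every polynomial-time method has $\mathrm{err}(\hat\ell)\to1/2$ in probability.*

Part (a) is due to [Jin 2017]. Part (b) is the statement conjectured in Section 1.3 of that paper. It shows that no polynomial-time method can replace the exhaustive search anywhere between the two curves.

We deduce (b) from a more precise result, which evaluates the correlation of any efficiently computable vector with the labels. Let
$$a=\eta\epsilon\sqrt p$$
be the signal-to-noise ratio of a row sum.

**Theorem 1.2.** *Assume $k$-BPC and Model (1.1) with $\beta>f_0$. Let $\hat x=\hat x(X)\in\mathbb R^n$ be computable in polynomial time, with $\|\hat x\|\le1$. For every fixed $\gamma>0$, with probability tending to one,*
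$$\frac1{\sqrt n}\Big|\hat x'y-\varsigma^2\eta\epsilon\,\hat x'X\mathbf 1_p\Big|\le\frac{a}{\sqrt{\log p}}+p^\gamma\big(\eta+n^{-1/2}\big).$$

**Corollary 1.3.** *Assume $k$-BPC and the balanced model, with $\vartheta<1/2$ and $f^{poly}<\beta<(1+\theta)/2-\vartheta$. Every polynomial-time method satisfies*
$$\mathrm{err}(\hat\ell)\ge\frac12-(1+o_P(1))\frac{a}{\sqrt{2\pi}}.$$
*The classical method attains equality. Any polynomial-time method attaining equality agrees with the classical method, up to a global sign, on all but $o_P(n)$ samples.*

For $\vartheta<1/2$, this range contains the whole region $f^{poly}<\beta<f^{clu}$. There exhaustive search recovers almost all labels, yet no polynomial-time method improves the advantage of the row sums over guessing by any fixed factor above one.

### 1.3 Phase diagram on the flat segment

Chapter 4 of [Wang 2014] magnifies the segment $\beta=\theta/4$, $1/2<\vartheta<1-\theta/2$. It replaces $\eta=p^{-\beta}$ by
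$$\varsigma^2\eta^2\sqrt{n/2}=\sqrt{2r\log p},\qquad r>0\text{ fixed}.\tag{1.2}$$
Let $\rho^*$ be the sparse detection boundary [Donoho 2004]. It equals $\vartheta-1/2$ for $\vartheta\le3/4$ and $(1-\sqrt{1-\vartheta})^2$ otherwise. The phase function for post-selection PCA in [Wang 2014, Theorems 4.2.2–4.2.4], in its published form [Jin 2017, (1.14)], is
$$\rho_\theta^*(\vartheta)=(1-\theta)\,\rho^*\Big(\frac12+\frac{\vartheta-1/2}{1-\theta}\Big).$$
By convexity $\rho^*\le\rho^*_\theta$, and the inequality is strict for $\vartheta>(3-\theta)/4$.

Summing features helps on this scale too. Write $x_j$ for the $j$th column of $X$, and let $Q_j=(\|x_j\|^2-n)/\sqrt{2n}$. Our method has three steps.

1. For each integer $0\le t\le\lceil\sqrt{2\log p}\rceil$, let $G_t$ be the sum of the $x_j$ with $j$ odd and $Q_j>t$.
2. Let $\hat S$ consist of the even $j$ such that $x_j'G_t>\|G_t\|\log p$ for some $t$.
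3. Output $\hat\ell=\mathrm{sgn}(\sum_{j\in\hat S}x_j)$.

The method has no tuning parameter and takes $O(np\sqrt{\log p})$ operations.

**Theorem 1.4.** *In Model (1.1) with calibration (1.2), let $1/2<\vartheta<1-\theta/2$ and $r>\rho^*(\vartheta)$. Then $P(\hat\ell=\ell)\to1$.*

This theorem needs no hardness hypothesis. Unlike PCA, the method uses the common sign of the signals.

### 1.4 Related works

Evidence for computational barriers in sparse clustering comes from statistical queries [Fan 2018], from low-degree polynomials [Löffler 2022, Even 2025, Tsirkas 2026], and from reductions for testing sparse mixtures [Brennan 2019, Brennan 2020]. These works already identify the barrier $\eta\approx n^{-1/4}$ for very sparse signals, and the spectral barrier for denser signals with random signs.

The main new case of Theorem 1.1 is $(1-\theta)/2<\vartheta<1/2$. Because the signals have one sign, row sums distinguish $X$ from pure noise whenever $\beta<(2+\theta-4\vartheta)/4$ [Jin 2017, Section 1.6]. This range extends beyond $f^{poly}$, so hardness of testing against pure noise cannot give the boundary.

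The closest earlier reduction is [Bresler 2023]. It obtains gaps between testing and recovery for planted dense subgraph and related models by correcting the mean of the null, but stops short of the conjectured recovery boundary. Such gaps are studied by low-degree methods in [Schramm 2022, Li 2026]. For testing a planted clique, the optimal polynomial-time advantage is studied in [Hirahara 2024, Nagda 2025]. Corollary 1.3 is a result of that kind for estimation.

We take the use of random design matrices and compensating noise from [Brennan 2020]. The successive conditional means in Section 2 are related to the conditioning argument of [Bolthausen 2014] and to stochastic localization [Eldan 2013]. Lemma 2.1 is a central limit argument for moment tensors, as in [Mikulincer 2022], and we claim no novelty for it.

A second screening step, as in Section 1.3, is familiar from sparse PCA [Birnbaum 2013]. Enumerating small sets of features can also lower the required signal, at a higher cost in time [Ding 2024]. The point of Theorem 1.4 is its nearly linear running time.

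### 1.5 Content

Section 2 proves Theorems 1.1–1.2 and Corollary 1.3. Section 3 gives extensions. Section 4 proves the lemmas and Theorem 1.4.

Throughout, $L_p$ denotes a constant times a fixed power of $\log p$, and may change from line to line. Inequalities are for large $p$. A *standard* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries. We often use the fact that shifting a standard matrix by $R$ changes its law by at most $\|R\|_F$ in total variation.

## 2 Main Proof

### 2.1 Key idea

A planted biclique can be converted into a rank-one signal whose factors have independent, *centered* coordinates. The difficulty is that $v$ is not centered.

We first generate the part of $X$ that comes from the mean of $v$. This reveals a little about $y$, so $y$ is no longer centered. We then generate the part that comes from the new mean of $y$, which reveals a little about $v$, and continue. When $\beta>f_0$, each round shrinks the correction by a power of $p$. After finitely many rounds only a centered signal remains, and the biclique supplies it. One further noisy copy of $y$ is withheld from $X$ and used to measure the accuracy of $\hat x$.

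### 2.2 Some useful lemmas

**Lemma 2.1.** *Assume $k$-BPC and fix $\alpha\in(0,1)$. There are integers $k_1,k_2,h_1,h_2$ and a number $\rho$, depending on $p$, with*
$$p^{\theta/2}\le k_1\le p,\quad p^{1/2}\le k_2\le p,\quad h_1\le p^{\theta/2+\alpha},\quad h_2\le p^{1/2+\alpha},\quad\rho\ge p^{-\alpha},$$
*and random binary vectors $e_1,e_2$, with the following properties. The vector $e_i$ has $k_i$ blocks of length $h_i$, each containing exactly one $1$. For an independent standard matrix $W$, every polynomial-time test has vanishing advantage between*
$$Y=W\qquad\text{and}\qquad Y=\rho e_1e_2'+W.$$

Since $\beta>f_0$, there is $c\in(0,1)$ such that
$$a\le p^{-c},\qquad \eta^2\sqrt n\,(1+\epsilon\sqrt p)\le p^{-c}.\tag{2.1}$$
Put
$$b=\eta\sqrt n,\qquad\nu=p^{-\min(\gamma,c)/2},\qquad\omega=\frac{\nu}{1+b},$$
$$K=\lceil2/c\rceil,\qquad\sigma=\frac1{\log p},\qquad\sigma_0^2=1-(2K+1)\sigma^2.$$
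Then
$$ab\le p^{-c},\qquad a\le\omega\le\nu,\qquad b\omega\le\nu.\tag{2.2}$$

Draw $(y,v)$ as in (1.1). Independently draw a standard vector $\xi\in\mathbb R^n$ and standard $n\times p$ matrices $Z_0,\dots,Z_K$, $\tilde Z_1,\dots,\tilde Z_K$, $Z_*$. Set $m_0=0$ and $w_0=\epsilon\mathbf 1_p$. Generate the following *hints*, in the order $H,U_0,V_1,U_1,\dots,V_K,U_K$:
$$\begin{aligned}H&=\omega y+\xi,\\ U_0&=\eta\,yw_0'+\sigma_0Z_0,\\ V_t&=\eta\,(m_t-m_{t-1})(v-w_{t-1})'+\sigma\tilde Z_t,\\ U_t&=\eta\,(y-m_t)(w_t-w_{t-1})'+\sigma Z_t.\end{aligned}$$
For $1\le t\le K+1$, $m_t$ is the conditional mean of $y$ given the hints through $U_{t-1}$. For $1\le t\le K$, $w_t$ is the conditional mean of $v$ given the hints through $V_t$.

Write $\mathcal H$ for the list of all hints, and let
$$\Sigma=U_0+\sum_{t=1}^K(V_t+U_t),\qquad \bar m=E[y\mid U_0],$$
$$X^\circ=\eta yv'+\sigma_0Z_0+\sigma\sum_{t=1}^K(\tilde Z_t+Z_t)+\sigma Z_*.$$
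The pair $(y,X^\circ)$ follows Model (1.1) exactly and is independent of $\xi$.

For each $t$ we have
$$\begin{aligned}(y-m_{t-1})(v-w_{t-1})'={}&(m_t-m_{t-1})(v-w_{t-1})'\\&+(y-m_t)(w_t-w_{t-1})'+(y-m_t)(v-w_t)'.\end{aligned}$$
Summing over $1\le t\le K$ gives
$$\Sigma+\eta(y-m_{K+1})(v-w_K)'+\sigma Z_*=X^\circ-R,\tag{2.3}$$
where $R=\eta(m_{K+1}-m_K)(v-w_K)'$.

**Lemma 2.2.** *Given any initial segment of the hints, all coordinates of $y$ and $v$ are independent, and their laws are computable in polynomial time. With probability $1-O(p^{-10})$,*
$$\|w_K\|_\infty\le2\epsilon,\qquad\|R\|_F\le L_p/p.$$

**Lemma 2.3.** *Let $\mathbb P$ be the law of $\mathcal H$. Let $\mathbb Q$ keep the law of $(H,U_0)$ and replace each later hint by $\sigma$ times an independent standard matrix. Then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le L_p\,na^2\omega^2\nu^2+o(1).$$

**Lemma 2.4.** $\ \|\bar m-\varsigma^2\eta\epsilon X^\circ\mathbf 1_p\|=O_P(a\sqrt n/\log p)$.

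### 2.3 Lower bound: proof of Theorem 1.2

Apply Lemma 2.1 with $\alpha=c/5$. Given $Y$, we build a polynomial-time test, using randomness independent of $Y$.

**The design matrices.** Generate the hints. Divide $\{1,\dots,n\}$ into $k_1$ groups, possibly empty, each of size at most $\lceil n/k_1\rceil$.

Define an $n\times k_1h_1$ matrix $A$ as follows. If $i$ is in group $g$, fill block $g$ of row $i$ with independent draws from the law of $y_i-m_{K+1,i}$ given $\mathcal H$. All other entries are zero. Define a $p\times k_2h_2$ matrix $B$ in the same way, using the laws of $v_j-w_{K,j}$.

Each coordinate of $Ae_1$ and $Be_2$ selects exactly one draw. By Lemma 2.2, for every value of $(e_1,e_2)$,
$$(\mathcal H,Ae_1,Be_2)\overset d=(\mathcal H,\ y-m_{K+1},\ v-w_K).\tag{2.4}$$

We use the matrix Bernstein inequality [Tropp 2012, Theorem 1.6] in the following form. Suppose a $d\times d'$ matrix has independent centered entries bounded by $2$, and the variances in each row and each column sum to at most $V$. Then its operator norm exceeds $s$ with probability at most
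$$(d+d')\exp\{-s^2/(2V+4s/3)\}.$$

Given $\mathcal H$, the entries of $A$ have variance at most $1$. Those of $B$ have variance at most $2\epsilon$ when $\|w_K\|_\infty\le2\epsilon$. Hence, with probability tending to one,
$$\|A\|^2\le L_pp^\alpha\sqrt n,\qquad\|B\|^2\le L_pp^\alpha(1+\epsilon\sqrt p).$$
By (2.1), these bounds give $(\eta/\rho)^2\|A\|^2\|B\|^2\le L_pp^{4\alpha-c}$, and therefore
$$(\eta/\rho)\|A\|\|B\|\le\sigma.\tag{2.5}$$

**The test.** If (2.5) holds, set
$$\Xi=(\eta/\rho)AYB'+\Gamma,$$
where $\Gamma$ is fresh centered Gaussian noise whose vectorization has covariance
$$\sigma^2I-(\eta/\rho)^2(BB')\otimes(AA')\succeq0.$$
Otherwise let $\Xi$ be $\sigma$ times a fresh standard matrix. Put $\tilde X=\Sigma+\Xi$ and
$$T=\hat x(\tilde X)'(H-\omega\bar m),\qquad\tau=\omega a\sqrt{n\nu}+\log p.$$
The test rejects when $|T|>\tau$.

**The null case.** If $Y=W$, then $\Xi/\sigma$ is standard and independent of $\mathcal H$.

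Suppose first that the hints have law $\mathbb Q$. Then $\hat x(\tilde X)$ is independent of $H$ given $U_0$. Also given $U_0$, the coordinates of $H-\omega\bar m$ are independent, centered, and sub-Gaussian with variance proxy $1+\omega^2\le2$. Thus
$$\mathbb Q(|T|>\tau)\le2e^{-\tau^2/4}.$$

For any event $E$, data processing gives
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.$$
Adjoining the independent randomness in $\Xi$ and $\hat x$ does not change the divergence. By Lemma 2.3,
$$\mathbb P(|T|>\tau)\le\frac{L_pna^2\omega^2\nu^2+1}{\tau^2/4-\log2}\le L_p\nu+O(\log^{-2}p)\to0.$$
By Lemma 2.1, the rejection probability must also tend to zero in the planted case.

**The planted case.** Condition on $\mathcal H,A,B,e_1,e_2$. On the event (2.5), $\Xi$ has the law of $\eta(Ae_1)(Be_2)'+\sigma Z_*$. By (2.4) and (2.3), the pair $(\mathcal H,\tilde X)$ is therefore within $o(1)$ in total variation of $(\mathcal H,X^\circ-R)$.

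Neither $\mathcal H$ nor $R$ involves $Z_*$. Conditioning on everything except $Z_*$, we see that removing $R$ costs at most $E\min\{1,\|R\|_F/\sigma\}=o(1)$.

It follows that, with $\hat x=\hat x(X^\circ)$ and with probability tending to one,
$$\big|\omega\,\hat x'(y-\bar m)+\hat x'\xi\big|\le\tau.$$
Since $\xi$ is independent of $\hat x$, we also have $|\hat x'\xi|\le\log p\le\tau$ with probability tending to one. On these events,
$$\frac{|\hat x'(y-\bar m)|}{\sqrt n}\le\frac{2\tau}{\omega\sqrt n}=2a\sqrt\nu+\frac{2\log p}{\nu}\big(\eta+n^{-1/2}\big).$$
Now apply Lemma 2.4 and recall that $\nu=p^{-\min(\gamma,c)/2}$. Since $(y,X^\circ)$ follows Model (1.1), the theorem follows. $\square$

The proof, including the lemmas, uses only $n\asymp p^\theta$.

### 2.4 Proofs of Theorem 1.1 and Corollary 1.3

**Theorem 1.1(a).** For $\beta<f^{poly}$, [Jin 2017, Theorem 1.3] shows that the expected error tends to zero for:

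- the classical method, if $\vartheta<(1-\theta)/2$;
- PCA, if $(1-\theta)/2<\vartheta<1/2$;
- PCA after $\chi^2$ screening, if $\vartheta>1/2$.

At the two remaining values of $\vartheta$, keep each column with probability $p^{-\gamma}$ and otherwise replace it by fresh noise. This raises $\vartheta$ by $\gamma$. Since $f^{poly}$ is continuous, a small $\gamma$ suffices.

**Theorem 1.1(b).** Let $S$ be the support of $v$, so that $|S|=(1+o_P(1))p\epsilon$. Put
$$G=X\mathbf 1_p/\sqrt p=(\eta|S|/\sqrt p)\,\ell+z,$$
where $z$ is standard. If $\beta>f_0$, then $a\to0$ and $\|G\|=O_P(\sqrt n)$. Theorem 1.2 with $\hat x=\hat\ell/\sqrt n$ gives
$$\frac{\hat\ell'\ell}n=a\,\frac{\hat\ell'G}{n}+o_P(a)+O_P\big(p^\gamma(\eta+n^{-1/2})\big).\tag{2.6}$$
The right side tends to zero for small $\gamma$.

The remaining case is $\beta>(1-\vartheta)/2$, where $\|\mu\|\to0$ in probability. Given $(X,\mu)$, the labels are independent with means $\tanh((X\mu)_i)$. Hence
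$$|\hat\ell'\ell|\le\|X\mu\|_1+O_P(\sqrt n)=o_P(n).\qquad\square$$

**Corollary 1.3.** Both $a/\eta=p^{1/2-\vartheta}$ and $a\sqrt n\asymp p^{(1+\theta)/2-\vartheta-\beta}$ grow as powers of $p$. For small $\gamma$, the last term of (2.6) is therefore $o_P(a)$, and
$$\frac12-\mathrm{err}(\hat\ell)=\frac a2\cdot\frac{|\hat\ell'G|}{n}+o_P(a).$$
We have $|\hat\ell'G|\le\|G\|_1=(\sqrt{2/\pi}+o_P(1))n$, with equality for $\hat\ell=\mathrm{sgn}(G)$. This proves the first two claims.

Suppose $\hat\ell$ attains the bound, and choose its sign so that $\hat\ell'G\ge0$. Then the sum of $|G_i|$ over the indices where $\hat\ell_i\ne\mathrm{sgn}(G_i)$ is $o_P(n)$. The empirical law of the $G_i$ converges to $\mathcal N(0,1)$, which has no atom at zero. So there are only $o_P(n)$ such indices. $\square$

## 3 Some Extensions

### 3.1 Signal recovery problem

For $(1-\theta)/2<\vartheta<1/2$, [Jin 2017, Section 1.6] gives polynomial-time recovery of $S$ when $\beta<(1+\theta-2\vartheta)/4$, and leaves tightness open.

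**Corollary 3.1.** *Assume $k$-BPC and the balanced model, with $(1-\theta)/2<\vartheta<1/2$ and $\beta>(1+\theta-2\vartheta)/4$. Every polynomial-time $\hat S$ satisfies*
$$\liminf_{p\to\infty}\frac{E|\hat S\triangle S|}{p\epsilon}\ge1.$$

*Proof.* Adding noise and rescaling increases $\beta$, so it suffices to treat $\beta<(1-\vartheta)/2$. Then $p\epsilon\eta^2\to\infty$.

Suppose the claim fails. By Markov's inequality there is $c_1>0$ such that, along a subsequence and with probability at least $c_1$,
$$|\hat S\cap S|\ge c_1p\epsilon,\qquad|\hat S|\le3p\epsilon.$$
Take $2n$ samples and compute $\hat S$ from the first $n$. Label each remaining sample by the sign of its sum over $\hat S$. On the event above, the signal-to-noise ratio $\eta|\hat S\cap S|/|\hat S|^{1/2}$ diverges, so almost all these labels are correct.

Padding with zeros and normalizing gives a unit vector whose inner product with $\ell$ has order $\sqrt n$ with non-vanishing probability. Theorem 1.2, for sample size $2n$, says this inner product is $o_P(\sqrt n)$. This is a contradiction. $\square$

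### 3.2 Discussion

Multiplying the columns by independent signs shows that Theorem 1.1(b) also holds when the signals have i.i.d. signs of any bias.

We have not derived our lower bounds from the ordinary planted clique conjecture; the proof uses both the partition and the unequal sides in $k$-BPC. Theorem 1.1 concerns exponents and says nothing at $\beta=f^{poly}$. In particular, we do not claim that $\rho^*$ in Theorem 1.4 is optimal among fast methods.

## 4 Proofs

### 4.1 Proof of Lemma 2.1

Choose positive integers $d_1,d_2$ with $\theta\le d_1/d_2\le\min\{1,\theta+\alpha/2\}$, and let $d=d_1+d_2$. Set
$$k_0=\lceil p^{1/(2d_2)}\rceil,\qquad h_0=\lceil k_0^{1+\alpha/2}\rceil,$$
$$k=dk_0,\qquad M=kh_0,\qquad N=p^{20},\qquad l=\lceil p^{10-\alpha/2}\rceil.$$
These sequences satisfy the conditions of $k$-BPC.

Divide the $k$ left parts into $d$ groups of $k_0$ parts. A *row index* chooses one vertex from each of the first $d_1$ groups. A *column index* chooses one vertex from each of the other $d_2$ groups. Two indices lie in the same block if they use the same parts. Thus $k_i=k_0^{d_i}$ and $h_i=h_0^{d_i}$, and the stated bounds on these integers hold. The number $D$ of row–column pairs is at most $p^3$.

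Let $e_1,e_2$ indicate the indices all of whose vertices are planted. Each block contains exactly one such index.

Code present edges by $+1$ and absent edges by $-1$. For a right vertex $u$, define a matrix $\chi_u$. Its entry at a row–column pair is the product of the $d$ edge values between $u$ and the vertices of that pair. With a fresh standard matrix $W_0$, put
$$Y=(2N)^{-1/2}\sum_u\chi_u+2^{-1/2}W_0.$$
This takes polynomial time.

Under $P_0$, the $\chi_u$ are i.i.d. vectors in $\{\pm1\}^D$. They have mean zero and identity covariance, because different entries use different nonempty sets of edges.

For measurable $0\le F\le1$, let $\bar F(x)=EF(x+2^{-1/2}W_0)$. Differentiating the Gaussian density shows that its third derivative in any unit direction is bounded by an absolute constant. Replace the $\chi_u$ one at a time by standard matrices and expand $\bar F$ to second order. The first two moments match, so the total change in expectation is at most
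$$CN(D/N)^{3/2}=o(1),$$
uniformly in $F$. Thus $Y$ is within $o(1)$ in total variation of a standard matrix.

Under $P_1$, condition on the planted sets. For each of the $l$ planted right vertices, $E\chi_u=e_1e_2'$. For these vertices, replace $\chi_u-e_1e_2'$ by an independent copy of the null matrix. The resulting change in $Y$ has expected squared Frobenius norm at most $lD/N=o(1)$. Since $W_0$ is independent of this change, the law of $Y$ moves by $o(1)$ in total variation.

By the null case, $Y$ is then within $o(1)$ of $\rho e_1e_2'+W$, where $\rho=l/\sqrt{2N}\ge p^{-\alpha}$. A test with non-vanishing advantage for the Gaussian problem would therefore contradict $k$-BPC. $\square$

### 4.2 Proof of Lemma 2.2

Given the earlier hints, rescale the next hint to unit noise variance. If it is a matrix, rotate its known factor to the first coordinate direction. The hint then consists of pure noise together with a vector
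$$s=\lambda(x-m)+z.\tag{4.1}$$
Here $x$ is $y$ or $v$, $m$ is a known vector with entries in $[-1,1]$, and $z$ is standard and independent of $(y,v)$ and the earlier hints. If the known factor vanishes, take $\lambda=0$ and any direction.

Call $\lambda$ the *strength* of the hint. The strengths of $H,U_0,V_t,U_t$ are, respectively,
$$\omega,\qquad\lambda_0=\frac a{\sigma_0},\qquad\kappa_t=\frac{\eta\|m_t-m_{t-1}\|}\sigma,\qquad\lambda_t=\frac{\eta\|w_t-w_{t-1}\|}\sigma.$$

Observing (4.1) multiplies the probability that $x_i=u$ by
$$\exp\{\lambda(u-m_i)s_i-\lambda^2(u-m_i)^2/2\},\tag{4.2}$$
up to normalization. The likelihood thus factorizes over coordinates, and each update acts on a two-point law. This proves the first assertion. It also shows that $V_t$ does not change the conditional law of $y$, and that $H$ and the $U_t$ do not change that of $v$.

With probability $1-O(p^{-10})$, all coordinates of all the vectors $z$ are at most $\log p$ in absolute value. Work on this event.

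If $\lambda\le L_p\nu$, the exponent in (4.2) is at most $3\lambda\log p$ in absolute value. After normalization, each probability changes by a factor within $1\pm7\lambda\log p$. Hence the mean of $x_i$ changes by at most $7\lambda\log p$ times the previous conditional mean of $|x_i|$.

By (2.2), the first two hints give $\|m_1\|_\infty\le L_p\omega$. As long as all strengths so far are at most $L_p\nu$, the conditional means of the $v_j$ stay below $2\epsilon$, and
$$\kappa_t\le L_pb\,\|m_t-m_{t-1}\|_\infty,\qquad\|w_t-w_{t-1}\|_\infty\le L_p\epsilon\kappa_t,$$
$$\lambda_t\le L_pa\kappa_t,\qquad\|m_{t+1}-m_t\|_\infty\le L_p\lambda_t.$$
Since $K$ is fixed, induction gives, for $1\le t\le K$,
$$\kappa_t\le L_pb\omega(ab)^{t-1},\qquad\lambda_t\le L_p\omega(ab)^t,\qquad\|w_t\|_\infty\le2\epsilon.\tag{4.3}$$
By (2.2), each new strength is again at most $L_p\nu$, which closes the induction. Finally,
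$$\|R\|_F\le\eta\sqrt{np}\,\|m_{K+1}-m_K\|_\infty\le L_pp^{1-cK}\le L_p/p.\qquad\square$$

### 4.3 Proof of Lemma 2.3

By the chain rule, the divergence is a sum over $V_1,U_1,\dots,V_K,U_K$. Each term is the expected divergence between the conditional law of that hint and pure noise.

For these hints, the vector $m$ in (4.1) is the current conditional mean of $x$. So the coordinates of $x-m$ are independent, centered, and bounded by $2$.

Let $\zeta$ be one such coordinate and $\tilde\zeta$ an independent copy. If $4\lambda^2\le1$, bounding the divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathrm{Law}(\lambda\zeta+z_1)\,\|\,\mathcal N(0,1)\big)\le Ee^{\lambda^2\zeta\tilde\zeta}-1\le\lambda^4(E\zeta^2)^2.$$
The last step uses $E\zeta=0$ and $e^u\le1+u+u^2$ for $|u|\le1$.

The strength of a hint and the current conditional means are functions of the earlier hints. When they satisfy (4.3), the conditional divergence for $V_t$ is at most
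$$4p\epsilon^2\kappa_t^4\le L_p\,p\epsilon^2b^4\omega^4=L_p\,na^2\omega^2(b\omega)^2,$$
because $p\epsilon^2b^2=na^2$. The conditional divergence for $U_t$ is at most
$$n\lambda_t^4\le L_p\,n\omega^4(ab)^4\le L_p\,na^2\omega^2(b\omega)^2.$$
Both are at most $L_pna^2\omega^2\nu^2$.

The bounds (4.3) fail with probability $O(p^{-10})$. In all cases, the entries of the signal part of a hint are bounded by $2$, so convexity bounds its conditional divergence by $2np/\sigma^2$. The exceptional event therefore contributes $o(1)$. $\square$

### 4.4 Proof of Lemma 2.4

Let $z=Z_0\mathbf 1_p/\sqrt p$. For the hint $U_0$, the vector (4.1) is $\lambda_0y+z$. When $\|z\|_\infty\le\log p$, the weight (4.2) equals $1+\lambda_0uz_i+O(a^2\log^2p)$. The prior has mean zero and variance $\varsigma^2$, so, uniformly in $i$,
$$\bar m_i=\varsigma^2\lambda_0z_i+O(a^2\log^2p).$$
On the other hand, for a standard vector $\tilde z$,
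$$\eta\epsilon X^\circ\mathbf 1_p=a\Big(\frac{\eta|S|}{\sqrt p}\,y+\sigma_0z+\sqrt{1-\sigma_0^2}\,\tilde z\Big).$$
Here $\eta|S|/\sqrt p=O_P(a)$ and $a\le p^{-c}$. Also $\lambda_0=a/\sigma_0$ and $\sqrt{1-\sigma_0^2}=O(1/\log p)$. Comparing the two displays proves the lemma. $\square$

### 4.5 Proof of Theorem 1.4

Condition on $y$, which we may assume satisfies $\|y\|^2=(1+o(1))\varsigma^2n$. The columns are then i.i.d. Put $\bar y=y/\|y\|$ and $\Delta=\eta\|y\|$, so that
$$\Delta^2=(1+o(1))\sqrt{2n}\sqrt{2r\log p}.$$

**Choice of threshold.** Take $q=\min\{4r,1\}$ and $t=\lceil\sqrt{2q\log p}\rceil$. Let $N_0$ and $N_1$ be the expected numbers of useless and useful features in the sum $G_t$.

For a useful feature, $\|x_j\|^2$ has the law of $(\Delta+z)^2+\chi^2_{n-1}$, with $z\sim\mathcal N(0,1)$ independent of the second term. It is at least $\Delta^2+\chi^2_{n-1}$ when $z\ge0$. Cramér's moderate deviation theorem gives
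$$P(\chi^2_m>m+u\sqrt{2m})=e^{-u^2/2}p^{o(1)}$$
for $m\in\{n-1,n\}$, uniformly over $0\le u=O(\sqrt{\log p})$. Therefore
$$N_0\le p^{1-q+o(1)},\qquad N_1\ge p^{1-\vartheta-(\sqrt q-\sqrt r)_+^2-o(1)}.$$

The condition $r>\rho^*(\vartheta)$ implies
$$2\big[1-\vartheta-(\sqrt q-\sqrt r)_+^2\big]>1-q\ge0.$$
Indeed, this reads $r>\vartheta-1/2$ when $r\le1/4$, and $r>(1-\sqrt{1-\vartheta})^2$ when $r>1/4$. So for some $c_2>0$,
$$N_1^2\ge p^{c_2}(N_0+N_1).\tag{4.4}$$

**The first sum.** Rotational symmetry about $\bar y$ gives $EG_t=\Lambda\bar y$ for a scalar $\Lambda$. Useless features contribute zero to this mean. For a useful feature, $E[z\,1\{Q_j>t\}]\ge0$, because $(\Delta+z)^2\ge(\Delta-z)^2$ when $z\ge0$. Hence $\Lambda\ge\Delta N_1$.

Outside an event of probability smaller than any power of $1/p$, we have $\|x_j\|^2\le2n$ and $|x_j'\bar y|\le\Delta v_j+\log p$. By Cauchy–Schwarz, the exceptional events contribute $o(1)$ to the sums of second moments. Thus
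$$E\|G_t-EG_t\|^2\le2n(N_0+N_1)+1,$$
$$\mathrm{Var}(G_t'\bar y)\le N_0\log^2p+4\Delta^2N_1+1.$$
By (4.4) and Chebyshev's inequality, with probability tending to one,
$$G_t'\bar y\ge\Lambda/2,\qquad\|G_t\|\le\Lambda+\sqrt n\,N_1p^{-c_2/3}.$$
It follows that
$$\frac{\Delta\,G_t'\bar y}{\|G_t\|}\ge\frac14\min\Big\{\Delta,\ \frac{\Delta^2p^{c_2/3}}{\sqrt n}\Big\}\ge2\log p.$$

**The second screening.** Condition also on the odd columns and on $v$. For even $j$ and any threshold $t'$ with $G_{t'}\ne0$,
$$\frac{x_j'G_{t'}}{\|G_{t'}\|}\sim\mathcal N\Big(v_j\frac{\Delta\,G_{t'}'\bar y}{\|G_{t'}\|},\,1\Big).$$
A union bound shows that, with probability tending to one, no useless feature is selected at any threshold, and every useful even feature is selected at threshold $t$. So $\hat S$ equals the set $S_2$ of useful even features.

Finally, given $(y,v)$,
$$\sum_{j\in S_2}X_{ij}\sim\mathcal N(|S_2|\eta y_i,\ |S_2|).$$
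With probability tending to one, $|S_2|\eta^2\ge p^{1-\vartheta-\theta/2}$, which is a positive power of $p$. The $|y_i|$ are bounded away from zero, so a union bound over $i$ shows that every sign is correct. $\square$
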